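\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}

\begin{document}

\title{Sparse Group Lasso with Crossed Groups: The Optimal Trade-off
between Sample Complexity and Semidefinite Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
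\maketitle

\begin{abstract}
This paper concerns the recovery of a $d\times d$ matrix whose $s$ nonzero entries lie in $k$ rows and $k$ columns, so that two families of groups cross. For $k\le d^{1/2-\eta}$ we determine, up to constants, how many Gaussian observations are needed by the best convex regularizer that can be written as a semidefinite program of size $N$. If $k\ge d^{\eta}$ or $s=k^2$, the answer is $s\log(ek^2/s)+k\log d+s\log^2d/\log N$. For sparse rank-one matrices it is $k\log d+k^2\log^2d/\log N$. Both formulas hold from polynomial to exponential $N$, and they also give the optimal denoising risk among norms of size $N$. The upper bounds are attained by explicit extensions of the sparse group Lasso. The lower bounds cover all semidefinite regularizers and use no complexity assumption. They rest on a dimension-free decomposition of smoothed positive semidefinite functions into squares.
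\end{abstract}

\section{Introduction}\label{sec:intro}

Consider linear regression with a matrix of coefficients,
\begin{equation}\label{eq:model}
y_i=\langle X_i,\beta^*\rangle+\varepsilon_i,\qquad X_i,\beta^*\in\bbR^{d\times d},\quad i=1,\dots,n,
\end{equation}
where $\beta^*$ has at most $s$ nonzero entries, at most $k$ nonzero rows and at most $k$ nonzero columns. Such a coefficient arises when the covariates are indexed by two factors, for instance genes and exposures, and only a few levels of each factor matter. Every entry then belongs to two groups, its row and its column, and neither group contains the other. In the noiseless case, a convex regularizer $R$ defines the estimator
\begin{equation}\label{eq:min}
\hat\beta=\argmin_\beta R(\beta)\quad\text{subject to}\quad \langle X_i,\beta\rangle=y_i,\quad i=1,\dots,n.
\end{equation}

The case of a single partition into groups is well understood. Suppose there are $d$ groups of size $b$, and $s_g$ of them contain all $s$ nonzero entries. Cai, Zhang and Zhou \cite{CZZ} proved that the $\ell_1+\ell_{1,2}$ penalty of the sparse group Lasso \cite{SFHT} succeeds with $s_g\log(d/s_g)+s\log(es_gb)$ observations, up to a constant. Their lower bound is $s_g\log(d/s_g)+s\log(es_gb/s)$; see also \cite{LZY}. Thus a small convex program pays essentially only for the entropy of the support.

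For crossed groups, the corresponding entropy is $k\log(d/k)+s\log(ek^2/s)$. Applying \cite{CZZ} with the rows as groups gives the larger quantity $s\log d$. We ask whether a better convex program closes this gap, and how large that program has to be.

\subsection{Simultaneously Structured Models and Computation}

The question behind \cite{CZZ} is whether convex regularization can exploit several structures at once. Oymak et al.\ \cite{OJFEH} gave negative results for combinations of the norms attached to the individual structures, with sparse low-rank matrices as the main example; see also \cite{KSJ}. These results leave other convex functions open. Indeed, Richard, Obozinski and Vert \cite{ROV} introduced a norm that performs much better on sparse rank-one matrices with nearly flat factors, but it is NP-hard to evaluate. Foucart et al.\ \cite{FGJR} ask what practical algorithms can achieve for low-rank matrices that are sparse in both rows and columns.

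A complete answer must therefore account for the cost of the program. Chandrasekaran and Jordan \cite{CJ} proposed trading observations for computation through hierarchies of convex relaxations, and gave upper bounds in several examples. We measure cost by the size $N$ of a semidefinite description of $R$, and we optimize over all regularizers of that size.

\subsection{Optimality and Related Literature}

Let $k\le d^{1/2-\eta}$ and $N\ge d^5$. If $k\ge d^\eta$ or $s=k^2$, we show that the best regularizer of size $N$ needs
\begin{equation}\label{eq:main}
n\asymp s\log(ek^2/s)+k\log d+\frac{s\log^2d}{\log N}
\end{equation}
observations. Theorem \ref{th:tradeoff} also covers the remaining values of $(s,k)$. The first two terms are the entropy, and the third is the price of a limited program size. At any fixed polynomial size, no regularizer improves on the order $s\log d$. When $s=k^2$ and $k\ge\log d$, size $d^{\Theta(\log d)}$ is necessary and sufficient to reach $n\asymp k^2$. For rank-one matrices with $k$-sparse factors, the curve is
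\begin{equation}\label{eq:main2}
n\asymp k\log d+\frac{k^2\log^2d}{\log N}.
\end{equation}

Earlier evidence for such barriers is of three kinds. Reductions from planted clique \cite{BeR,MaWu} apply to all polynomial-time methods, but they are conditional. Low-degree calculations suggest that running time $\exp(\tilde\Theta(k^2/n))$ is optimal for sparse principal component analysis \cite{DKWB}, in agreement with \eqref{eq:main2}. Sum-of-squares lower bounds \cite{BHKKMP,HKPRSS,PR} are unconditional, but they concern one particular hierarchy.

The closest work in method is that of Lee, Raghavendra and Steurer \cite{LRS}, who proved lower bounds for arbitrary semidefinite relaxations with worst-case objectives. We adopt their plan: factor the slack matrix, approximate one factor by low-degree squares, and restrict to a random small set of variables. The degree in their approximation grows polynomially with the inverse accuracy, whereas we need accuracy polynomially small in $N$. For linear programs, comparable accuracy was obtained in \cite{KMR}. Here it comes from the elementary iteration in Lemma \ref{lm:squares}, which we have not seen elsewhere. Our test functional is a form of pseudo-calibration \cite{BHKKMP}. We know of no earlier unconditional trade-off between sample size and semidefinite size that is tight up to constants.

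\subsection{Organization of the Paper}

Section \ref{sec:noiseless} contains the noiseless results and an outline of the lower bound. Section \ref{sec:noisy} treats noisy observations, and Section \ref{sec:disc} discusses the scope of the results. Proofs are in Section \ref{sec:proofs}, with technical lemmas in Appendix \ref{sec:tech}.

\section{Convex Minimization in the Noiseless Case}\label{sec:noiseless}

\subsection{Notation and Preliminaries}

Write $[d]=\{1,\dots,d\}$. For a matrix $Z$, let $\|Z\|_2$ be the Frobenius norm, $\|Z\|$ the spectral norm, $\|Z\|_1$ the entrywise $\ell_1$ norm, and $\|Z\|_{1,2}$ the sum of the Euclidean norms of the rows. For $F\subseteq[d]^2$, the matrix $Z_F$ agrees with $Z$ on $F$ and is zero elsewhere. The map $H_\lambda$ is entrywise soft-thresholding at level $\lambda$. Throughout, $G$ is a $d\times d$ matrix with independent $N(0,1)$ entries. A bounded set $K$ has support function $h_K(Z)=\sup_{x\in K}\langle Z,x\rangle$ and Gaussian width $w(K)=\bbE h_K(G)$.

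A \emph{line} is a row or a column. A \emph{relabeling} $\xi$ is a permutation of the rows together with a permutation of the columns, and $Z^\xi$ is the relabeled matrix. The symbols $\bbP_\xi$ and $\bbE_\xi$ refer to a uniformly random relabeling.

\begin{Assumption}\label{as:main}
The matrices $X_i$ are independent copies of $G$. The number $\eta\in(0,1/4)$ is fixed, $d$ is sufficiently large in terms of $\eta$, and $1\le k\le d^{1/2-\eta}$.
\end{Assumption}
This assumption is in force throughout. The constants $c,C,C_0,\dots$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\eta$.

\begin{Definition}[Crossed sparsity]
For $k\le s\le k^2$, the class $\cF_{s,k}$ consists of the $d\times d$ matrices with at most $s$ nonzero entries, $k$ nonzero rows and $k$ nonzero columns. The class $\cR_k$ consists of the matrices in $\cF_{k^2,k}$ of rank at most one.
\end{Definition}

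\begin{Definition}[Semidefinite size]
A convex set $K$ has size at most $N$ if $K=\{\pi(u):F(u)\succeq0\}$. Here $u$ ranges over a finite-dimensional affine space, $\pi$ and $F$ are affine maps, and $F(u)$ is a symmetric $N\times N$ matrix. A regularizer is a convex function $R:\bbR^{d\times d}\to\bbR$. It has size at most $N$ if each of its nonempty sublevel sets does.
\end{Definition}
Auxiliary variables and arbitrary real coefficients are allowed, and no symmetry is required. Linear programs, second-order cone programs and sum-of-squares relaxations are all included.

We say that $R$ \emph{recovers} $\beta^*$ if $\beta^*$ is the unique solution of \eqref{eq:min}. Let $n^*(\cF,N)$ be the least $n$ for which some regularizer of size at most $N$ recovers each fixed $\beta^*\in\cF$ with probability at least $1/2$.

Let $\cD=\{h:R(\beta+\tau h)\le R(\beta)\text{ for some }\tau>0\}$ be the descent cone at $\beta$, and put
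\[
\delta(R,\beta)=\bbE\Big(\sup_{h\in\cD,\ \|h\|_2\le1}\langle G,h\rangle\Big)^2,\qquad
D(R,\beta)=\bbE\,\dist^2\big(G,\partial R(\beta)\big).
\]
Subgradients have nonpositive inner product with $\cD$, so $\delta\le D$. Recovery means that the null space of the design meets $\cD$ only at zero \cite{CRPW}. The approximate kinematic formula \cite[Theorem 7.1]{ALMT} therefore gives
\begin{equation}\label{eq:almt}
\bbP(R\text{ recovers }\beta)\ \begin{cases}\ge1-4e^{-cn},& n\ge2\delta(R,\beta),\\ \le4e^{-c\delta(R,\beta)},& n\le\delta(R,\beta)/2.\end{cases}
\end{equation}

\subsection{Crossed Groups and Sample Complexity}

For an integer $t\ge1$, define
\[
\cK_t=\big\{Z:\ \|Z_{I\times J}\|_2^2\le|I|+|J|\ \text{ whenever }|I|,|J|\le t\big\},\qquad \|\beta\|_{(t)}=h_{\cK_t}(\beta).
\]
This is a latent group Lasso norm \cite{JOV}. Its groups are the blocks with sides at most $t$, weighted by $\sqrt{|I|+|J|}$. For $E\subseteq[d]^2$, let
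\[
\nu_t(E)=\max\big\{\|Z\|_2^2:\ Z\in\cK_t,\ Z=Z_E\big\},
\]
and let $\nu_t(s,k)$ be the maximum of $\nu_t(E)$ over the supports occurring in $\cF_{s,k}$. Our regularizer adds the block norm to a two-way sparse group Lasso:
\begin{equation}\label{eq:Rt}
R_t(\beta)=\lambda\|\beta\|_1+\lambda_g\big(\|\beta\|_{1,2}+\|\beta^\top\|_{1,2}\big)+\lambda_b\|\beta\|_{(t)}.
\end{equation}

\begin{Theorem}[Sample complexity upper bound]\label{th:upper}
Let $1\le t\le k$ and $\rho=s/k^2$. Set
\[
\lambda^2=2\log(e/\rho),\qquad\lambda_g^2=4\rho k+28\log d,\qquad\lambda_b^2=2\rho t+16\log d.
\]
Then $R_t$ has size at most $d^{5t}$, and every $\beta\in\cF_{s,k}$ with support $E$ satisfies
\[
D(R_t,\beta)\lesssim s\log(ek^2/s)+\big(k+\nu_t(E)\big)\log d.
\]
If $n$ exceeds a constant multiple of this bound, $R_t$ recovers $\beta$ with probability at least $1-4e^{-cn}$.
\end{Theorem}

The same block norm limits every other regularizer of comparable size.

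\begin{Theorem}[Lower bound for all semidefinite regularizers]\label{th:lower}
Let $t\ge1$ be an integer and let $R$ have size at most $d^t$. For nonzero $\beta\in\cF_{k^2,k}$, put
\[
\Psi_t(\beta)=\frac{\|\beta\|_{(t)}^2}{\|\beta\|_2^2}\log d.
\]
If $\Psi_t(\beta)\ge C_0\,t\log d$, then $\delta(R,\beta^\xi)\ge c\Psi_t(\beta)$ for all but a fraction $d^{-t}$ of the relabelings $\xi$.
\end{Theorem}

By \eqref{eq:almt}, recovery then fails with high probability for almost every placement of the signal when $n\le c\Psi_t(\beta)/2$. This remains true if $R$ is designed with full knowledge of $\beta$ up to relabeling. To combine the two bounds, define for $N\ge d^5$
\[
t_N=\min\Big\{k,\ \Big\lfloor\frac{\log N}{5\log d}\Big\rfloor\Big\}.
\]

\begin{Theorem}[Optimal trade-off for crossed groups]\label{th:tradeoff}
For $k\le s\le k^2$ and $N\ge d^5$,
\[
n^*(\cF_{s,k},N)\asymp s\log(ek^2/s)+\nu_{t_N}(s,k)\log d.
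\]
If $s=k^2$ or $k\ge d^\eta$, this has the order given in \eqref{eq:main}.
\end{Theorem}

The exponent $1/2$ in Assumption \ref{as:main} cannot be increased. For $s=k^2$ and $k\ge\sqrt d$, polynomial size already gives $n\lesssim k^2$.

\begin{Proposition}\label{pr:large}
For every $1\le k\le d$, there is a norm $R$ of size at most $Cd^2$ such that $D(R,\beta)\lesssim k^2+k\sqrt d$ for all $\beta\in\cF_{k^2,k}$.
\end{Proposition}

\subsection{Sparse Rank-One Matrices}

Let $\cL_{a,b}$ be the set of matrices all of whose $a\times b$ submatrices have spectral norm at most one. Its support function $\Omega_{a,b}$ is the $(a,b)$-trace norm of \cite{ROV}. In particular, $\Omega_{1,d}=\|\cdot\|_{1,2}$ and $\Omega_{d,d}$ is the nuclear norm. For a sufficiently large constant $C_1$, put
\begin{equation}\label{eq:Rone}
\widetilde R_t=C_1\sqrt{\log d}\,\Big[\Omega_{1,d}+\Omega_{d,1}+\sqrt t\,\Omega_{t,t}+\sqrt k\,\big(\Omega_{t,d}+\Omega_{d,t}+\Omega_{d,d}\big)\Big].
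\end{equation}

\begin{Theorem}[Optimal trade-off for sparse rank-one matrices]\label{th:rankone}
For $N\ge d^5$,
\[
n^*(\cR_k,N)\asymp\frac{k^2\log d}{t_N}\asymp k\log d+\frac{k^2\log^2d}{\log N}.
\]
This order is attained by $\widetilde R_{t_N}$, with no condition on the magnitudes of the nonzero entries.
\end{Theorem}

\begin{Remark}[Interpretation and comparison]\rm
For $N\le d^{\log d}$, the classes $\cR_k$ and $\cF_{k^2,k}$ have sample complexities of the same order. In that range, no semidefinite regularizer gains more than a constant from knowing that the rank is one. The negative conclusion of \cite{OJFEH} thus extends from combinations of given norms to all regularizers of such size. Larger programs do exploit the rank, and $n\asymp k\log d$ requires $\log N\gtrsim k\log d$.
\end{Remark}

\subsection{Proof Sketches}\label{sec:sketch}

The upper bounds split $G$ among the subdifferentials of the summands. The splitting between the $\ell_1$ and group terms by soft-thresholding comes from \cite{CZZ}. The new term absorbs the noise in the entries whose row and column are both inactive. It can do so because $\cK_t$ is closed under block-diagonal sums.

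The lower bounds follow from a comparison theorem. It says that a small semidefinite program assigns a randomly placed pattern at most a constant times the value of Gaussian noise, provided the small submatrices of the pattern have little energy.

\begin{Theorem}[Comparison with Gaussian noise]\label{th:core}
Let $t\ge1$ be an integer, and let $K$ be a nonempty convex subset of the Frobenius unit ball with size at most $d^t$. Suppose $Z\in\cF_{k^2,k}$ satisfies $\|Z_{I\times J}\|_2^2\le t\log d$ whenever $|I|,|J|\le t$. Then
\[
\bbP_\xi\Big(h_K(Z^\xi)>C_2\big(w(K)+\sqrt{t\log d}\big)\Big)\le d^{-t}.
\]
\end{Theorem}

By duality, the size bound represents the slack of $K$ as $\langle A(g),B_\xi\rangle$, where $g$ is the objective and both factors are positive semidefinite. The function $A$ may be very irregular. We regularize it with the Ornstein--Uhlenbeck semigroup
\[
P_\tau A(g)=\bbE A\big(e^{-\tau}g+\sqrt{1-e^{-2\tau}}\,G\big).
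\]
This operator multiplies the Hermite coefficient of multi-index $\alpha$ by $e^{-\tau|\alpha|}$. It also satisfies
\begin{equation}\label{eq:shift}
\bbE\,P_\tau A(G+v)=\bbE A(G+e^{-\tau}v).
\end{equation}

\begin{Lemma}[Decomposition into smooth squares]\label{lm:squares}
Let $A_0$ be a Borel matrix-valued function with $0\preceq A_0\preceq\Id$, and let $m\ge1$ be an integer. Define $S_l=P_{1/m}A_{l-1}$ and $A_l=4(S_l-S_l^2)$ for $1\le l\le m$. Then $0\preceq A_l\preceq\Id$, and
\[
P_1A_0=\sum_{l=1}^m4^{1-l}P_{1-l/m}\big(S_l^2\big)+4^{-m}A_m.
\]
\end{Lemma}

The remainder is exponentially small in $m$, while the Hermite coefficients of each $S_l$ decay on the scale $m$. No dimension enters.

Next we construct a functional that is nearly nonnegative on these squares. In the setting of Theorem \ref{th:core}, put
\begin{equation}\label{eq:par}
L=t\log d,\qquad a=\lceil40/\eta\rceil,\qquad T=at,\qquad m=\lceil2T\log d\rceil,\qquad z=\frac{\sqrt\eta}{a}Z.
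\end{equation}
Let $V$ consist of $k$ rows and $k$ columns that include all nonzero lines of $Z$. For $W\subseteq V$, let $z_W$ retain the entries of $z$ whose row and column both belong to $W$. Cutting a block with sides at most $T$ into $a^2$ blocks with sides at most $t$ shows that
\begin{equation}\label{eq:local}
\|z_W\|_2^2\le\eta L\qquad\text{for }|W|\le T.
\end{equation}
For a scalar or vector-valued function $f$ on $\{W\subseteq V:|W|\le T\}$, define
\[
\hat f(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}f(U),\qquad\Lambda f=\sum_{|W|\le T}\hat f(W).
\]
The functional $\Lambda$ extrapolates from small sets to $V$. It takes the value one on the constant function $1$, and on the indicator that $W$ contains two given lines. Hence, for any number $c_0$ and matrix $x$,
\begin{equation}\label{eq:exact}
\Lambda\big(W\mapsto c_0+\langle z_W^\xi,x\rangle\big)=c_0+\langle z^\xi,x\rangle.
\end{equation}
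There are at most $(2k+1)^T$ sets $W$ in the sum, so also
\begin{equation}\label{eq:norm}
|\Lambda f|\le(4k+2)^T\max|f|\le d^T\max|f|=e^{aL}\max|f|.
\end{equation}

\begin{Lemma}[Extrapolation of a smooth square]\label{lm:extra}
Let $M\le e^{2L}$ and $\gamma\in[0,1]$. Let $A$ be a Borel function with values in the symmetric $M\times M$ matrices, with $\|A\|\le1$, and put $S=P_{1/m}A$. Let the matrices $B_\xi\succeq0$ depend arbitrarily on $\xi$, subject to $\tr B_\xi\le M$. Then
\[
f_\xi(W)=\bbE\big\langle S(G+\gamma z_W^\xi)^2,B_\xi\big\rangle
\qquad\text{satisfies}\qquad\bbE_\xi\Lambda f_\xi\ge-e^{-3L}.
\]
\end{Lemma}

The reason is that $S$ rarely depends jointly on many randomly chosen lines. The two lemmas make $\Lambda$ nearly nonnegative on the smoothed slack. If $h_K(Z^\xi)$ were often large, \eqref{eq:exact} would make it negative.

\section{Estimation in the Noisy Case}\label{sec:noisy}

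The same curves govern estimation error. We work in the Gaussian sequence version of \eqref{eq:model}, as in \cite{CJ}. One observes $Y=\beta^*+\tau G$ with $\tau=\sigma/\sqrt n$ and computes
\[
\hat\beta_R=\argmin_\beta\ \tfrac12\|Y-\beta\|_2^2+\tau R(\beta).
\]
Any deterministic tuning parameter can be absorbed into $R$.

\begin{Theorem}[Optimal rate of estimation error]\label{th:noisy}
Let $\cF$ be $\cF_{s,k}$ or $\cR_k$, and let $N\ge d^5$. With the infimum taken over all norms of size at most $N$,
\[
\inf_R\ \sup_{\beta^*\in\cF}\bbE\|\hat\beta_R-\beta^*\|_2^2\asymp\frac{\sigma^2}{n}\,n^*(\cF,N).
\]
The norms $R_{t_N}$ and $\widetilde R_{t_N}$ attain this rate on the respective classes.
\end{Theorem}

\section{Discussions}\label{sec:disc}

The positive result of \cite{CZZ} depends on the groups being nested. Once two partitions cross, convex regularization can still reach the entropy bound, but in general only at superpolynomial size. Formulas \eqref{eq:main} and \eqref{eq:main2} give the cost in observations of every smaller program.

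Our lower bounds concern a regularizer chosen before the data are seen. They do not constrain nonconvex or multi-stage algorithms, or convex functions that are easy to evaluate but have no small semidefinite description. They also use the Gaussian design, and specially structured measurements can behave differently \cite{BaR}.

Two cases remain open. One is $k\ge\sqrt d$ with $s\ll k^2$. The other is the dependence on the rank for sizes beyond $d^{\log d}$. It would also be interesting to find the analogous trade-off for the debiased confidence intervals of \cite{CZZ}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lm:squares}}

Averaging preserves the interval $[0,\Id]$, and $x\mapsto4x(1-x)$ maps $[0,1]$ into itself. By induction, $0\preceq S_l\preceq\Id$ and $0\preceq A_l\preceq\Id$. Since $S_l=S_l^2+A_l/4$, the semigroup property gives
\[
P_{1-(l-1)/m}A_{l-1}=P_{1-l/m}S_l=P_{1-l/m}(S_l^2)+\tfrac14P_{1-l/m}A_l.
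\]
Multiply by $4^{1-l}$ and sum over $l$. \quad$\square$

\subsection{Proof of Lemma \ref{lm:extra}}

Regard $u(W)=S(G+\gamma z_W^\xi)B_\xi^{1/2}$ as an element of the Hilbert space of square-integrable matrix functions of $G$, with norm $|\cdot|$. Then $f_\xi(W)=|u(W)|^2$. M\"obius inversion gives $u(W)=\sum_{U\subseteq W}\hat u(U)$, and therefore
\[
\hat f_\xi(W)=\sum_{U\cup U'=W}\langle\hat u(U),\hat u(U')\rangle.
\]
Thus $\Lambda f_\xi$ is the sum of these inner products over all pairs with $|U\cup U'|\le T$. It differs from the nonnegative number $|\sum_{|U|\le T}\hat u(U)|^2$ only by pairs with $|U|,|U'|\le T$ and $|U|+|U'|>T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bb}
\bbE_\xi\Lambda f_\xi\ge-\sum_{\substack{1\le i,j\le T\\ i+j>T}}b_ib_j,
\qquad b_j=\sum_{|U|=j}\big(\bbE_\xi|\hat u(U)|^2\big)^{1/2}.
\end{equation}

Fix $U$ with $|U|=j\in[1,T]$. For a line $\ell$, let $E_\ell$ integrate out the entries on $\ell$ against the standard Gaussian measure. These operators commute. Put
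\[
S_U=\prod_{v\in U}(1-E_{\xi(v)})S.
\]
The difference $S-S_U$ is a signed sum of functions, each independent of the entries on some line $\xi(v)$ with $v\in U$. Adding $v$ to $W$ changes $z_W^\xi$ only on that line. Each such function therefore cancels in the alternating sum, and
\begin{equation}\label{eq:alt}
\hat u(U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}S_U(G+\gamma z_W^\xi)B_\xi^{1/2}.
\end{equation}

Let $Q=\|S_U(G)\|_2^2$. Since $\|S_U\|\le2^j$, we have $Q\le4^jM$. Let $A_\alpha$ be the coefficients of $A$ in the orthonormal Hermite basis, so that $\sum_\alpha\|A_\alpha\|_2^2\le M$. The function $S_U$ retains exactly the multi-indices whose support meets every line in $\xi(U)$. The support of $\alpha$ meets at most $|\alpha|$ rows and $|\alpha|$ columns. Hence $\alpha$ is retained with probability at most $(|\alpha|/d)^j$ over $\xi$, and
\[
\bbE_\xi\bbE Q\le\sum_\alpha\Big(\frac{|\alpha|}{d}\Big)^je^{-2|\alpha|/m}\|A_\alpha\|_2^2\le M\Big(\frac{jm}{d}\Big)^j.
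\]

We now account for the shift $x=\gamma z_W^\xi$. Its likelihood ratio $\exp(\langle G,x\rangle-\|x\|_2^2/2)$ has $L^{1/\eta}$ norm $\exp((1/\eta-1)\|x\|_2^2/2)$. By \eqref{eq:local}, this is at most $e^{L/2}$. H\"older's inequality on the joint space of $(\xi,G)$ gives
\[
\bbE_\xi\bbE\|S_U(G+\gamma z_W^\xi)\|_2^2
\le e^{L/2}(4^jM)^\eta(\bbE_\xi\bbE Q)^{1-\eta}
\le e^{L/2}M\big(4jm\,d^{\eta-1}\big)^j.
\]
The sum \eqref{eq:alt} has $2^j$ terms, and $\|B_\xi\|\le M$. Therefore
\[
\big(\bbE_\xi|\hat u(U)|^2\big)^{1/2}\le Me^{L/4}\big(16jm\,d^{\eta-1}\big)^{j/2}.
\]
There are at most $(2ek/j)^j$ sets $U$ of cardinality $j$. Using $k^2\le d^{1-2\eta}$, $m\le3T\log d$ and $(T/j)^j\le e^T$, we obtain for large $d$
\[
b_j\le Me^{L/4}\Big(\frac Tj\Big)^{j/2}\big(192e^2d^{-\eta}\log d\big)^{j/2}\le Me^{L/4}e^{T/2}d^{-\eta j/4}.
\]
For large $d$ we also have $T^2e^T\le e^{2T}\le d^{\eta T/20}$. The sum in \eqref{eq:bb} is thus at most
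\[
T^2M^2e^{L/2}e^Td^{-\eta T/4}\le e^{9L/2}d^{-\eta T/5}\le e^{9L/2-8L}\le e^{-3L}.\quad\square
\]

\subsection{Proof of Theorem \ref{th:core}}

Use the parameters \eqref{eq:par}, and set
\[
\mu=w(K)+\big(1+2\sqrt{a+3}\big)\sqrt L,\qquad
\Gamma=\Big\{g:\sup_{x\in K}|\langle g,x\rangle|\le\mu\Big\}.
\]
Let $\Xi=\{\xi:h_K(z^\xi)>2e\mu\}$. It suffices to show $\bbP_\xi(\Xi)\le e^{-L}$, and we may assume that $\Xi$ is nonempty. For $\xi\in\Xi$, choose $x_\xi\in K$ with $\langle z^\xi,x_\xi\rangle\ge2e\mu$.

Lemma \ref{lm:factor} provides an integer $M\le d^t+1\le e^{2L}$, a Borel function $0\preceq A\preceq\Id$ and matrices $B_\xi\succeq0$ with $\tr B_\xi\le M$, such that
\[
\langle A(g),B_\xi\rangle=\frac{\mu-\langle g,x_\xi\rangle}{2\mu},\qquad g\in\Gamma,\ \xi\in\Xi.
\]
Put $A=0$ outside $\Gamma$ and $B_\xi=0$ outside $\Xi$. We bound $\bbE_\xi\Lambda f_\xi$ from both sides, where
\[
f_\xi(W)=\bbE\big\langle P_1A(G+z_W^\xi),B_\xi\big\rangle.
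\]

First apply Lemma \ref{lm:squares} with $A_0=A$. By \eqref{eq:shift}, the $l$th square contributes $4^{1-l}$ times a function of the form in Lemma \ref{lm:extra}, with $\gamma=e^{l/m-1}$. The remainder contributes a function bounded by $4^{-m}M\le d^{-2T}M$. With \eqref{eq:norm}, this yields
\begin{equation}\label{eq:below}
\bbE_\xi\Lambda f_\xi\ge-\tfrac43e^{-3L}-d^{-T}M\ge-3e^{-3L}.
\end{equation}

Next fix $\xi\in\Xi$ and $|W|\le T$, and write $G'=G+e^{-1}z_W^\xi$. By \eqref{eq:shift},
\[
f_\xi(W)=\frac12-\frac{\langle z_W^\xi,x_\xi\rangle}{2e\mu}-r(W),\qquad
r(W)=\bbE\Big[\frac{\mu-\langle G',x_\xi\rangle}{2\mu}1_{\{G'\notin\Gamma\}}\Big].
\]
The function $h_K$ is 1-Lipschitz, and $\|G'-G\|_2\le\sqrt L$ by \eqref{eq:local}. Gaussian concentration gives $\bbP(G'\notin\Gamma)\le2e^{-2(a+3)L}$. The fraction inside $r(W)$ has $L^2$ norm at most $(\mu+1+\sqrt L)/(2\mu)\le1$. Hence $|r(W)|\le\sqrt2e^{-(a+3)L}$, and \eqref{eq:norm} gives $|\Lambda r|\le1/4$. By \eqref{eq:exact},
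\[
\Lambda f_\xi\le\frac12-\frac{\langle z^\xi,x_\xi\rangle}{2e\mu}+\frac14\le-\frac14,\qquad\xi\in\Xi.
\]
Since $f_\xi=0$ outside $\Xi$, comparison with \eqref{eq:below} shows that $\bbP_\xi(\Xi)\le12e^{-3L}\le e^{-L}$. \quad$\square$

\subsection{Proof of Theorem \ref{th:upper}}

The norm $R_t$ is the support function of a Minkowski sum of four bodies. These are a cube, two products of $d$ Euclidean balls, and $\lambda_b\cK_t$. The last is defined by at most $d^{2t}$ ball constraints, each of size at most $t^2+1\le d^2$. By Lemma \ref{lm:factor}, $R_t$ has size at most $d^{2t+2}+5d^2\le d^{5t}$.

Let $I$ and $J$ index the nonzero rows and columns of $\beta$, and put $Y=H_\lambda(G)$. With $\varphi$ the standard normal density,
\[
\bbE e^{Y_{11}^2/4}\le1+2\int_0^\infty e^{x^2/4}\varphi(x+\lambda)\,dx\le1+\sqrt2e^{-\lambda^2/2}\le1+\rho.
\]
It follows that $\bbE Y_{11}^2\le4\rho$, and that $\bbP(\|Y_F\|_2^2>4\rho|F|+4x)\le e^{-x}$ for every $F\subseteq[d]^2$.

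Apply this with $x=7\log d$ to the sets $\{i\}\times J$ and $I\times\{j\}$. Apply it also with $x=4(|I'|+|J'|)\log d$ to the nonempty blocks $I'\times J'$ with sides at most $t$, noting that $2|I'||J'|\le t(|I'|+|J'|)$. The total failure probability is at most $2d^{-6}+(d^3-1)^{-2}\le4d^{-6}$. Outside this event, $Y/\lambda_b\in\cK_t$, and all rows of $Y_{I^c\times J}$ and all columns of $Y_{I\times J^c}$ have norm at most $\lambda_g$.

Setting entries to zero preserves membership in $\cK_t$. We can therefore choose $Z^0\in\cK_t$ supported on $E$ with $\langle Z^0,\beta\rangle=\|\beta\|_{(t)}$. On any block $I'\times J'$ with sides at most $t$, the squared norm of $Z^0+Y_{I^c\times J^c}/\lambda_b$ is at most
\[
\big(|I'\cap I|+|J'\cap J|\big)+\big(|I'\setminus I|+|J'\setminus J|\big)=|I'|+|J'|.
\]
This matrix is thus a subgradient of $\|\cdot\|_{(t)}$ at $\beta$.

Let $\beta^r$ and $\beta^c$ be obtained by normalizing the nonzero rows and the nonzero columns of $\beta$, respectively. Put
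\[
u=\lambda\,\sgn(\beta)+\lambda_g(\beta^r+\beta^c)+\lambda_bZ^0\in\partial R_t(\beta).
\]
To these four subgradients we may add, in order, $(G-Y)_{E^c}$, $Y_{I^c\times J}$, $Y_{I\times J^c}$ and $Y_{I^c\times J^c}$. Hence $u+G-Q\in\partial R_t(\beta)$, where $Q=G_E+Y_{(I\times J)\setminus E}$. We have $\bbE\|Q\|_2^2\le s+4\rho k^2=5s$ and
\[
\|u\|_2^2\le4\big(\lambda^2s+2\lambda_g^2k+\lambda_b^2\nu_t(E)\big).
\]
Lemma \ref{lm:nu} gives $\rho t\,\nu_t(E)\le8s$. Now apply Lemma \ref{lm:cert} and \eqref{eq:almt}. \quad$\square$

\subsection{Proof of Theorem \ref{th:lower}}

Write $\Psi=\Psi_t(\beta)$, and suppose that $\Xi=\{\xi:\delta(R,\beta^\xi)<c\Psi\}$ is nonempty. Lemma \ref{lm:sublevel} gives a convex set $K$ in the unit ball that contains $\beta^\xi/\|\beta\|_2$ for all $\xi\in\Xi$. Its size is at most $d^t+d^2+1\le d^{3t}$, and $w(K)\le2\sqrt{c\Psi}$.

Choose $Z^0\in\cK_t$, supported on the support of $\beta$, with $\langle Z^0,\beta\rangle=\|\beta\|_{(t)}$. Put $Z=\sqrt{(\log d)/6}\,Z^0$. A block with sides at most $3t$ splits into nine blocks with sides at most $t$, so $Z$ has squared norm at most $3t\log d$ on it. For $\xi\in\Xi$,
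\[
h_K(Z^\xi)\ge\sqrt{\Psi/6}>C_2\big(2\sqrt{c\Psi}+\sqrt{3t\log d}\big),
\]
provided $c$ is small and $C_0$ is large. Theorem \ref{th:core}, applied with $3t$, gives $\bbP_\xi(\Xi)\le d^{-3t}$. \quad$\square$

\subsection{Proof of Theorem \ref{th:tradeoff}}

Put $t=t_N$. The upper bound follows from Theorem \ref{th:upper}, because $d^{5t}\le N$ and $\nu_t(s,k)\ge k$ by Lemma \ref{lm:nu}.

We prove the lower bound for $\cF=\cF_{s,k}$ and $\cF=\cR_k$ together. Let $R$ have size at most $N$, and put $\Delta=\sup_{\beta\in\cF}\delta(R,\beta)$.

Suppose $\cF$ contains all $q$-sparse matrices supported on some set of $p$ entries. Take $q$ disjoint subsets of $\lfloor p/q\rfloor$ of these entries. Apply Lemma \ref{lm:sublevel} to the matrices that have exactly one nonzero entry, equal to $\pm1$, in each subset and vanish elsewhere. For independent standard normal $g_i$, this gives
\[
2\sqrt\Delta\ge\sqrt q\ \bbE\max_{i\le\lfloor p/q\rfloor}|g_i|\gtrsim\sqrt{q\log(ep/q)}.
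\]
A single row, with $(q,p)=(k,d)$, shows that $\Delta\gtrsim k\log d$ for both classes. A fixed block, with $(q,p)=(s,k^2)$, shows that $\Delta\gtrsim s\log(ek^2/s)$ for $\cF_{s,k}$.

We claim further that
\begin{equation}\label{eq:claim}
\Delta\gtrsim\|Z\|_2^2\log d\qquad\text{for every }Z\in\cF\cap\cK_t.
\end{equation}
This is already proved if $\|Z\|_2^2\le\max\{2,100C_0\}k$. Otherwise $t<k$, since $t=k$ would force $\|Z\|_2^2\le2k$. Then $N\le d^{5(t+1)}\le d^{10t}$. Cutting each side of a block into ten pieces shows that $Z/\sqrt{10}\in\cK_{10t}$. Hence
\[
\Psi_{10t}(Z)\ge\frac{\|Z\|_2^2\log d}{10}\ge10C_0\,t\log d.
\]
The class $\cF$ is invariant under relabeling, so Theorem \ref{th:lower} proves \eqref{eq:claim}.

For $\cF_{s,k}$, we conclude that $\Delta\gtrsim s\log(ek^2/s)+\nu_t(s,k)\log d$. This is large when $d$ is large, so \eqref{eq:almt} gives the lower bound on $n^*$.

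Finally, if $s=k^2$ or $k\ge d^\eta$, Lemma \ref{lm:nu} gives
\[
s\log(ek^2/s)+\nu_t(s,k)\log d\asymp s\log(ek^2/s)+k\log d+\frac{s\log d}{t}.
\]
Since $1/t\asymp1/k+\log d/\log N$ and $s/k\le k$, this is \eqref{eq:main}. \quad$\square$

\subsection{Proof of Theorem \ref{th:rankone}}

Put $t=t_N$. The matrix equal to $\sqrt{2/t}$ on $[k]\times[k]$ and zero elsewhere belongs to $\cR_k\cap\cK_t$. The lower bound follows from \eqref{eq:claim} and \eqref{eq:almt}.

Each body $\cL_{a,b}$ used in \eqref{eq:Rone} is defined by at most $d^{2t}$ matrix inequalities of size at most $2d$. By Lemma \ref{lm:factor}, $\widetilde R_t$ has size at most $12d^{2t+1}+1\le d^{5t}$. By homogeneity it suffices to treat $\beta=uv^\top$, where $u$ and $v$ are unit vectors with supports $I$ and $J$ of cardinality at most $k$. The case $\beta=0$ follows because a norm has its largest subdifferential at zero.

Let $\theta_a(u)$ be the maximum of $\langle x,u\rangle$ over vectors $x$ whose subvectors of length $a$ have norm at most one. Let $u^{[a]}$ be a maximizer supported on $I$. Then $\|u^{[a]}\|_2^2\le\lceil k/a\rceil$ and $u^{[d]}=u$. Define $v^{[b]}$ in the same way.

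If $Z\in\cL_{a,b}$ and $x$ is an $a$-sparse unit vector, the subvectors of length $b$ of $Z^\top x$ have norm at most one. Hence $x^\top Zv\le\theta_b(v)$. Applying the same reasoning to $Zv/\theta_b(v)$ gives $u^\top Zv\le\theta_a(u)\theta_b(v)$. Equality holds for $Z_{a,b}=u^{[a]}(v^{[b]})^\top\in\cL_{a,b}$, so $Z_{a,b}\in\partial\Omega_{a,b}(\beta)$.

Let $\Pi_u=\Id-uu^\top$ and $\Pi_v=\Id-vv^\top$. Assign the following matrices to the six summands of \eqref{eq:Rone}:
\[
\begin{array}{llll}
(1,d):&G_{I^c\times J}\,vv^\top,\qquad&(d,1):&uu^\top G_{I\times J^c},\\[2pt]
(t,d):&G_{I^c\times J}\,\Pi_v,&(d,t):&\Pi_u\,G_{I\times J^c},\\[2pt]
(t,t):&G_{I^c\times J^c},&(d,d):&\Pi_u\,G_{I\times J}\,\Pi_v.
\end{array}
\]
Each is orthogonal to $\beta$. Their sum is $G-Q$, where $Q=G_{I\times J}-\Pi_uG_{I\times J}\Pi_v$ satisfies $\bbE\|Q\|_2^2\le2k$.

A $p\times q$ standard Gaussian matrix has spectral norm above $\sqrt p+\sqrt q+x$ with probability at most $e^{-x^2/2}$. A union bound shows that the following hold with probability at least $1-d^{-6}$ when $C_1$ is large:
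\begin{itemize}
\item all entries of $Gv$ and $G^\top u$ have absolute value at most $C_1\sqrt{\log d}$;
\item all $t\times t$ submatrices of $G$ have spectral norm at most $C_1\sqrt{t\log d}$;
\item $\|G_{I\times J}\|$, $\|G_{I'\times J}\|$ and $\|G_{I\times J'}\|$ are at most $C_1\sqrt{k\log d}$ whenever $|I'|,|J'|\le t$.
\end{itemize}

On this event, each assigned matrix divided by its weight in \eqref{eq:Rone} is an element $W$ of the corresponding body $\cL_{a,b}$. We check that $Z_{a,b}+W\in\cL_{a,b}$. For the summands $(1,d)$ and $(d,1)$, one of the two matrices vanishes on each row or column, respectively. For the other four, their restrictions to any $a\times b$ block have orthogonal row spaces and orthogonal column spaces. The spectral norm of the sum is then the larger of the two norms.

Thus $Z_{a,b}+W\in\partial\Omega_{a,b}(\beta)$. The weighted sum of the six matrices $Z_{a,b}$ has squared norm at most
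\[
C\log d\,\big(k+t\lceil k/t\rceil^2+k\lceil k/t\rceil\big)\lesssim\frac{k^2\log d}{t}.
\]
Lemma \ref{lm:cert} gives $D(\widetilde R_t,\beta)\lesssim k^2\log d/t$, and \eqref{eq:almt} completes the proof. \quad$\square$

\subsection{Proof of Proposition \ref{pr:large}}

Let $\cK$ be the set of $Z$ for which there is a matrix $W$ with $\|W\|\le C\sqrt d$ and $Z_{ij}^2\le1+W_{ij}$ for all $i,j$. The norm
\[
R(\beta)=h_{\cK}(\beta)+C\sqrt{k+\log d}\,\big(\|\beta\|_{1,2}+\|\beta^\top\|_{1,2}\big)
\]
has size $O(d^2)$ by Lemma \ref{lm:factor}.

A $d\times d$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt d)$ \cite{Lat}. Taking $W_{ij}=G_{ij}^2-1$ shows that $\bbP(G\in\cK)\ge1/2$ for large $C$. By Gaussian concentration, the projection $G'$ of $G$ onto $\cK$ satisfies $\bbE\|G-G'\|_2^2\lesssim1$.

Let $I$ and $J$ index the nonzero rows and columns of $\beta$. If $Z,Z'\in\cK$, then $Z_{I\times J}+Z'_{I^c\times J^c}\in\cK$, as one sees by combining the matrices $W$ in the same way. Hence $h_{\cK}$ has a subgradient $Z^0$ at $\beta$ supported on $I\times J$, and $Z^0+G'_{I^c\times J^c}$ is another subgradient. Summing the constraints over $I\times J$ gives $\|Z^0\|_2^2\le k^2+Ck\sqrt d$.

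With probability at least $1-d^{-6}$, the group terms absorb $G_{I^c\times J}$ and $G_{I\times J^c}$, as in the proof of Theorem \ref{th:upper}. They contribute $O(k^2+k\log d)$ to the squared norm of the fixed subgradient. Apply Lemma \ref{lm:cert} with $Q=G_{I\times J}+(G-G')_{I^c\times J^c}$. \quad$\square$

\subsection{Proof of Theorem \ref{th:noisy}}

The link between risk and $D$ is due to Oymak and Hassibi \cite{OH}; we recall the argument. The map $Y\mapsto\hat\beta_R$ is 1-Lipschitz, and it sends $\beta^*+\tau u$ to $\beta^*$ for every $u\in\partial R(\beta^*)$. The risk is therefore at most $\tau^2D(R,\beta^*)$.

Conversely, fix $\beta\in\cF$, take $\beta^*=r\beta$ with $r>0$, and put $h_r=(\hat\beta_R-\beta^*)/\tau$. Since $R$ is a norm, optimality gives $G-h_r\in\partial R(\beta+\tau h_r/r)$. Subgradients of a norm are bounded, so $h_r$ is bounded for fixed $G$. Every limit point $h$ as $r\to\infty$ satisfies $G-h\in\partial R(\beta)$. By Fatou's lemma, the worst-case risk is at least $\tau^2D(R,\beta)\ge\tau^2\delta(R,\beta)$.

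The result now follows from the bounds on $D$ and $\Delta$ in the proofs of Theorems \ref{th:upper}, \ref{th:tradeoff} and \ref{th:rankone}. \quad$\square$

\appendix
\section{Technical Lemmas}\label{sec:tech}

The first lemma collects known facts on semidefinite lifts \cite{GPT} and on rescaling their factorizations \cite{BDP}. We prove them in the form used above.

\begin{Lemma}[Size and factorization]\label{lm:factor}
Size is subadditive under intersections and Minkowski sums. A Euclidean ball in $\bbR^q$ has size at most $q+1$, and a spectral ball in $\bbR^{p\times q}$ has size at most $p+q$. If $K$ is nonempty and has size at most $N$, then the following hold.
\begin{enumerate}
\item The polar $\{g:h_K(g)\le1\}$ has size at most $N+1$.
\item Let $(x_\xi)$ be a finite nonempty family in $K$, let $\mu>0$, and put $\Gamma=\{g:\sup_{x\in K}|\langle g,x\rangle|\le\mu\}$. For some $M\le N+1$ there are $M\times M$ matrices $A(g)$, Borel in $g\in\Gamma$, and $B_\xi$, such that
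\[
0\preceq A(g)\preceq\Id,\qquad B_\xi\succeq0,\qquad\tr B_\xi\le M,\qquad
\langle A(g),B_\xi\rangle=\frac{\mu-\langle g,x_\xi\rangle}{2\mu}.
\]
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:factor}.}
The opening assertions follow from block-diagonal sums and Schur complements.

Write $K=\{\pi(u):F(u)\succeq0\}$. Restrict $u$ to the affine hull of the feasible set, and take $u_0$ in its relative interior. If $F(u_0)x=0$, then $x^\top F(u)x$ is affine, nonnegative on the feasible set, and zero at $u_0$. It therefore vanishes, and so does $F(u)x$, on the feasible set and on its affine hull. After compressing $F$ to the range of $F(u_0)$, we may thus assume $F(u_0)\succ0$.

Append a constant diagonal entry $1$ to $F$. By semidefinite duality under strict feasibility, an affine function of $u$ is nonnegative on the feasible set exactly when it equals $\langle A,F(u)\rangle$ for some $A\succeq0$. For the function $1-\langle g,\pi(u)\rangle$, this identity is an affine condition on $(g,A)$. Part 1 follows.

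For part 2, represent $(\mu-\langle g,\pi(u)\rangle)/(2\mu)$ in this way. Take $A(g)$ of least Frobenius norm, which is a Borel choice. Put $B_\xi=F(u_\xi)$, where $u_\xi$ is feasible and $\pi(u_\xi)=x_\xi$.

Compress all matrices to the range of $\sum_\xi B_\xi$, and let $M$ be its dimension. Let $\bar B\succ0$ maximize the determinant over the convex hull of the $B_\xi$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B_\xi$ by $\bar B^{-1/2}B_\xi\bar B^{-1/2}$. The inner products are unchanged, and the maximizer becomes $\Id$. First-order optimality gives $\tr(B_\xi-\Id)\le0$. Since $\Id$ is a convex combination of the $B_\xi$, we also have $\tr A(g)\le1$. \quad$\square$

\begin{Lemma}[From descent cones to width]\label{lm:sublevel}
Let $R$ have size at most $N$, and let $\cB$ be a finite nonempty set of matrices with common Frobenius norm $b>0$. There is a convex set $K$ in the unit ball, of size at most $N+d^2+1$, such that $\cB/b\subseteq K$ and $w(K)\le2\max_{\beta\in\cB}\sqrt{\delta(R,\beta)}$.
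\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:sublevel}.}
Let $\beta_0$ maximize $R$ on $\cB$, and put $K=\{x:\|x\|_2\le1,\ R(bx)\le R(\beta_0)\}$. Every element of $K-\beta_0/b$ lies in the descent cone at $\beta_0$ and has norm at most two. The bound follows because Gaussian width is invariant under translation. \quad$\square$

\begin{Lemma}[Approximate subgradients]\label{lm:cert}
Let $u\in\partial R(\beta)$ be deterministic. Let $Q$ be a random matrix such that $u+G-Q\in\partial R(\beta)$ with probability at least $1-4d^{-6}$. Then $D(R,\beta)\lesssim1+\|u\|_2^2+\bbE\|Q\|_2^2$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:cert}.}
The distance from $G$ to $\partial R(\beta)$ is at most $\|u\|_2+\|Q\|_2$ on the stated event, and at most $\|u\|_2+\|G\|_2$ otherwise. Since $\bbE\|G\|_2^4\le3d^4$, Cauchy--Schwarz bounds the integral of $\|G\|_2^2$ over the exceptional event by a constant. \quad$\square$

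\begin{Lemma}[Bounds on $\nu_t$]\label{lm:nu}
For $1\le t\le k$ and $k\le s\le k^2$, we have $\max\{k,2s/t\}\le\nu_t(s,k)\le8k^2/t$. If $k\ge2$, then also
\[
\nu_t(s,k)\le\frac{2s}{t}+\frac{16s\log(ek^2/s)}{\log k}.
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lm:nu}.}
A single row with $k$ entries equal to one belongs to $\cK_t$. So does any matrix whose entries are bounded by $\sqrt{2/t}$ in absolute value. This proves the lower bounds. Covering a $k\times k$ block by blocks with sides at most $t$ gives $\nu_t(s,k)\le2t\lceil k/t\rceil^2\le8k^2/t$.

Now let $Z\in\cF_{s,k}\cap\cK_t$, and let $q(x)$ count the entries with $Z_{ij}^2>x$. Then $q(x)\le s$ for all $x\ge0$, and $q(x)=0$ for $x\ge2$.

For an integer $r\le t$, the entries with $Z_{ij}^2>2/r$ contain no complete $r\times r$ block. By the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, a subset of $[k]^2$ with this property has at most
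\[
(r-1)^{1/r}k^{2-1/r}+rk\le4k^{2-1/r}
\]
elements. For $2/t\le x\le2$, take $r=\lceil2/x\rceil\le\min\{t,4/x\}$ to obtain $q(x)\le4k^{2-x/4}$. With $x_0=\max\{2/t,\ 4\log(k^2/s)/\log k\}$,
\[
\|Z\|_2^2=\int_0^\infty q(x)\,dx\le sx_0+\frac{16k^{2-x_0/4}}{\log k}
\le\frac{2s}{t}+\frac{16s\log(ek^2/s)}{\log k}.\quad\square
\]

\end{document}
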